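\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tx}{\tilde{x}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Rdyn}{R_{\mathrm{dyn}}}
\newcommand{\rop}{\textup{\textsc{RoP}}}

\title{Tracking Every Arm Sequence in Bandits, Segment by Segment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $K$-armed bandits against an oblivious adversary. We give one algorithm, whose only input is $K$, that has expected regret
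\[
O\Big(\min\Big\{\sqrt{\log T}\,\sum_{i=0}^{S}\sqrt{K|I_i|},\ \sqrt{(S+1)KT\log K}\Big\}\Big)
\]
over $T$ rounds against every arm sequence, where $I_0,\dots,I_S$ are the segments on which the sequence is constant. A bound of the first kind was known only for the partition into significant phases of Suk and Kpotufe (2022), with a factor $\log^3T$. We extend it to all partitions and reduce the factor to $\sqrt{\log T}$. The second bound replaces the factor $\log^4T$ in the switching regret of Zhang (2026) by $\sqrt{\log K}$, and improves even on EXP3.S tuned with knowledge of $S$. For fixed $K$, the algorithm is therefore minimax optimal up to a constant in the number of switches, the number of significant shifts and the total variation, without knowing any of them.
\end{abstract}

\section{Introduction}

In a multi-armed bandit, a learner picks one of $K$ arms in each of $T$ rounds and sees only the reward of that arm. When rewards change over time, the learner should be compared with a sequence of arms, and should not need to be told how often that sequence switches.

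Two guarantees mark the state of the art. \citet{sk22} divide the horizon into \emph{significant phases} $P_0,\dots,P_{\tilde L}$, in each of which some arm stays nearly optimal. Without knowing the phases, they bound the regret to the best arm of each round by
\begin{equation}\label{eq:sk}
O\Big(\log^3(T)\sum_{i}\sqrt{K|P_i|}\Big).
\end{equation}
They remark that the leading factor can be lowered to $\log(K)\log^{3/2}(KT)$, and leave open both the need for logarithms and the problem of competing with arbitrary arm sequences. \citet{zhang26} recently solved the latter problem. His algorithm has regret
\begin{equation}\label{eq:zhang}
O\big(\log^4(T)\sqrt{(S+1)KT}\big)
\end{equation}
against every sequence with $S$ switches, for all $S$ at once. The two bounds have different strengths: \eqref{eq:sk} charges little for short phases but concerns one special partition, whereas \eqref{eq:zhang} covers all sequences but prices switches as if they were evenly spaced.

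We improve both with one algorithm. Against a sequence with segments $I_0,\dots,I_S$, its regret is $O(\sqrt{\log T}\sum_i\sqrt{K|I_i|})$. This can be smaller than both earlier guarantees by a power of $T$ (Remark~\ref{rmk:example}). Its regret is also $O(\sqrt{(S+1)KT\log K})$, so adaptation needs no logarithm of the horizon at all.

The algorithm restarts when it has \emph{beaten} a static learner by enough to cover that learner's regret. Such a restart costs nothing against a comparator that has not switched, and otherwise it can be charged to a switch. We then only need to show that a comparator cannot get far ahead of the static learner before we make this profit. To find profit we wake arms at random times, at constant cost each, and keep sampling an arm while it stays ahead. This one kind of probe serves all time scales. If an arm gains $G$ on an interval, there are about $G$ rounds from which it stays ahead to the end, whatever the length of the interval. Profit made on one dyadic block then pays for extra probes in the next. An induction over the dyadic tree shows that this feedback loses only additive terms, which sum to the segment-wise bound.

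\subsection{Further Discussion on Related Work}

When $S$ is known, EXP3.S \citep{auer02} has switching regret $O(\sqrt{(S+1)KT\log(KT)})$. The best refinement we know of replaces $KT$ inside the logarithm by about $KT/S$ \citep{ab10}. Against an adaptive adversary, the rate $\sqrt{(S+1)KT}$ cannot be attained for all $S$ at once \citep{mz21}, so obliviousness is needed.

For stochastic rewards, adaptation to an unknown number of changes is due to \citet{auer19}, with extensions by \citet{chen19} and \citet{wl21}. \citet{agl23} adapt to the number of best arm switches. These bounds all contain powers of $\log T$. With full information, \citet{pasteris24} obtain regret of order $\sum_i\sqrt{|I_i|}$ for all partitions. With bandit feedback, regret $\tilde O(\sqrt{|I|})$ on every single interval $I$ is impossible \citep{daniely15}. Our result shows that the summed version survives.

Several of our ingredients are borrowed. \citet{qw26} use negative static regret to pay for exploration. \citet{zhang26} trains a main learner on separate rounds, runs dyadic challengers with very small priors, and restarts when their credit reaches a threshold. We keep this architecture. His restart doubles a learning rate, while ours begins a new episode and is charged to a nearby switch, much as \citet{sk22} charge episodes to significant shifts. Sampling a stream only while a CUSUM statistic is high is the idea of \citet{bv13}. Our tree bettor nests learners along dyadic blocks, as do \citet{pasteris24}, using the Prod update \citep{cms07} with a default expert \citep{snl14}. Our scale bettor aggregates with a multi-scale entropy and a correction term \citep{bdhn17,clw21}. What we add is the restart rule, the scheme that seeds and funds exploration, and the analysis of that scheme through ladder times.

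\section{Problem Setting}

There are $K\ge2$ arms. The rewards $Y_t(a)\in[0,1]$ may be random, but are independent of the learner's internal randomization. In round $t$ the learner plays $\pi_t\in[K]$ and observes only $Y_t(\pi_t)$. Its regret against a \emph{comparator} $u\in[K]^T$ is
\[
R(u)=\E\sum_{t=1}^T\big(Y_t(u_t)-Y_t(\pi_t)\big).
\]
A \emph{switch} is a round $t\ge2$ with $u_t\ne u_{t-1}$. The $S$ switches divide $[T]$ into \emph{segments} $I_0,\dots,I_S$.

\paragraph{Dynamic Regret and Significant Shifts.}
When discussing dynamic regret, we assume that the vectors $Y_t$ are independent, with means $\mu_t$. Put $\delta_t(a)=\max_b\mu_t(b)-\mu_t(a)$ and $\Rdyn=\E\sum_t\delta_t(\pi_t)$. For every comparator $u$,
\begin{equation}\label{eq:reduction}
\Rdyn=R(u)+\sum_{t=1}^T\delta_t(u_t).
\end{equation}

\begin{definition}[\citealp{sk22}]\label{def:shift}
Set $\tau_0=1$. Let $\tau_{i+1}$ be the first $\tau\in(\tau_i,T]$ such that each arm $a$ satisfies $\sum_{t=s_1}^{s_2}\delta_t(a)\ge\sqrt{K(s_2-s_1)}$ for some $\tau_i\le s_1<s_2\le\tau$. These times are the \emph{significant shifts}, and $\tilde L$ is their number. With $\tau_{\tilde L+1}=T+1$, the \emph{phases} are $P_i=[\tau_i,\tau_{i+1})$ for $0\le i\le\tilde L$.
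\end{definition}

\section{Results Overview}

All results concern the algorithm \rop{} (Restart on Profit) of Section~\ref{sec:alg}, which does not need the horizon. We write $C,C_0,C_1,\dots$ for universal constants.

\begin{theorem}\label{thm:main}
For every $T\ge1$ and every comparator $u$ with segments $I_0,\dots,I_S$, \rop{} satisfies
\[
R(u)\le C\min\Big\{\sqrt{\log(2T)}\,\sum_{i=0}^S\sqrt{K|I_i|},\ \ \sqrt{(S+1)KT\log K}\Big\}.
\]
\end{theorem}

We prove this for each fixed reward table, so $u$ may be chosen with knowledge of the table. If all $|I_i|\ge K$, placing an independent copy of the lower bound of \citet{auer02} on each segment forces regret $\Omega(\sum_i\sqrt{K|I_i|})$. For equal segments this is $\Omega(\sqrt{(S+1)KT})$. Only the factors $\sqrt{\log(2T)}$ and $\sqrt{\log K}$ can therefore be improved.

\begin{remark}\label{rmk:example}
Let $K=2$, and in each round give one arm reward $1$ and the other $0$. Let the rewarded arm change every $T^{1/3}$ rounds during the first $T^{2/3}$ rounds, and every two rounds afterwards. Let $u$ follow the rewarded arm in the first part and then stay fixed. Here $\tilde L=\Theta(T)$, so \eqref{eq:sk} is vacuous, and \eqref{eq:zhang} gives $\tilde O(T^{2/3})$. Theorem~\ref{thm:main} gives $R(u)=O(\sqrt{T\log T})$.
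\end{remark}

The following consequences, proved in Appendix~\ref{app:cor}, sharpen Theorem 1 and Corollaries 1 and 2 of \citet{sk22}.

\begin{corollary}[Significant Shifts]\label{cor:shift}
\[
\Rdyn\le C\min\Big\{\sqrt{\log(2T)}\,\sum_{i=0}^{\tilde L}\sqrt{K(\tau_{i+1}-\tau_i)},\ \ \sqrt{(\tilde L+1)KT\log K}\Big\}.
\]
\end{corollary}

\begin{corollary}[Total Variation]\label{cor:tv}
With $V=\sum_{t=2}^T\|\mu_t-\mu_{t-1}\|_\infty$,
\[
\Rdyn\le C\big(\sqrt{KT\log K}+(VK\log K)^{1/3}T^{2/3}\big).
\]
\end{corollary}

This is the rate that \citet{bgz14} obtain with $V$ known. Their lower bound is $\Omega((VK)^{1/3}T^{2/3})$ for $1/K\le V\le T/K$.

\section{Algorithm}\label{sec:alg}

\paragraph{Terminology and Overview.}
Let $\kappa=\lceil\log_2K\rceil$. The algorithm runs \emph{trials}, each with fresh randomness and its own clock. A trial of \emph{rank} $k$ has parameters
\[
n=K\kappa4^k,\qquad B=\kappa2^k,\qquad \ell=\kappa+k.
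\]
It lasts at most $n$ rounds, and $KB=\sqrt{K\kappa n}$ is the order of the static regret of EXP3 over that time. Within a trial, a \emph{baseline} runs EXP3 and two \emph{bettors} try to beat it. In each round a bettor proposes a \emph{stake}, meaning a vector $p\in[0,1]^K$ with $\sum_ap(a)\le1$. The bettors keep \emph{credits} $\Phi_t$ and $\Psi_t$, and the trial succeeds once these are large. The components are defined below.

\begin{algorithm}[ht]
\caption{\rop}
Repeat the following forever. Each pass is an \emph{episode}.
\begin{enumerate}[nosep]
\item Play arm $1$ for $4K\kappa$ rounds. This is the trial of rank $1$, and it always fails.
\item Run $\textsc{Trial}(k)$ for $k=2,3,\dots$ until one succeeds.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\textsc{Trial}(k)$}
Set $Z=0\in\mathbb R^K$. For $t=1,\dots,n$:
\begin{enumerate}[nosep]
\item Call arm $a$ \emph{awake} in this round if $Z(a)>0$ now. Obtain the baseline distribution $q_t$ and the stakes $p_t$ and $p'_t$.
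\item Draw independently $b_t\sim q_t$, $A_t$ uniform on $[K]$, and $M_t$ uniform on $\{1,2,3,4\}$.
\item If $M_t=2$, nominate $A_t$. If $M_t=3$ or $4$, nominate arm $a$ with probability $p_t(a)$ or $p'_t(a)$ respectively, and no arm with the remaining probability. Play the nominee if there is one and it is awake. In all other cases play $b_t$.
\item Compute $\tx_t$ from \eqref{eq:x}, update the baseline and the bettors, and set $Z\leftarrow Z+\tx_t$.
\item If $\beta_t=1$, or $\beta^J_t=1$ for a funded block $J\ni t$, \emph{plant a seed}: $Z(A_t)\leftarrow Z(A_t)+2$.
\item If $\Phi_t+\Psi_t\ge64B$, return \emph{success}.
\end{enumerate}
Return \emph{failure}.
\end{algorithm}

\paragraph{Baseline and Estimates.}
The baseline is $q_t(a)\propto\exp(-\gamma\sum_{t'<t}\hat c_{t'}(a))$, where $\gamma=2^{-k}/K$ and
\[
\hat c_t(a)=4\,\ind{M_t=1,\ b_t=a}\,(1-Y_t(a))/q_t(a).
\]
With $\mathbf e_a$ the $a$-th basis vector, define
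\begin{equation}\label{eq:x}
x_t=\big(\ind{M_t=2}Y_t(A_t)-\ind{M_t=1}Y_t(b_t)\big)\mathbf e_{A_t},\qquad
\tx_t(a)=x_t(a)\,\ind{a\text{ is awake}}.
\end{equation}
The learner always knows $\tx_t$, though not always $x_t$. Note that $Z(a)>-1$ at all times.

\paragraph{Blocks and the Tree Bettor.}
The interval $[n]$ is a \emph{block}. A block of length at least $2K\ell$ has two \emph{children}, its left and right halves, which are also blocks. Every block has length at least $K\ell$. There are at most $n$ blocks, and at most $2k$ levels below the root. Put
\[
w(J)=\sqrt{\ell|J|/K}\ \ge\ \ell\ \ge\ 3,\qquad \eta_J=\frac{\ell}{2w(J)}\le\frac12.
\]
Block $J$ has an expert $f=(a,I)$ for each arm $a$ and each interval $I\subseteq J$. This expert recommends $f_t=\ind{t\in I}\mathbf e_a$ and has initial weight $W_f=n^{-5}$. For $t\in J$, let $\bar p^J_t$ be the stake of the child of $J$ that contains $t$, or $0$ if $J$ has no children. The stake of $J$ and its update are
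\[
p^J_t=\frac{\bar p^J_t+\sum_fW_ff_t}{1+\sum_fW_f},\qquad
W_f\leftarrow W_f\big(1+\eta_J\ip{f_t-\bar p^J_t}{\tx_t}\big).
\]
Let $\chi(J)$ count the blocks contained in $J$, including $J$. The credit of $J$ is
\[
\Phi_t(J)=\frac{\chi(J)}n+\sum_{t'\in J,\ t'\le t}\ip{p^J_{t'}}{\tx_{t'}}.
\]
The tree bettor uses $p_t=p^{[n]}_t$ and $\Phi_t=\Phi_t([n])$.

\paragraph{Coins and Funding.}
Each round has a coin $\beta_t\sim\mathrm{Bernoulli}(2^{-k})$. Each right child $J$ has coins $\beta^J_t\sim\mathrm{Bernoulli}(1/(8w(J)))$ for $t\in J$. The coins are independent of each other and of all other draws. A right child $J$ is \emph{funded} if its left sibling ends with credit at least $w(J)$.

\paragraph{The Scale Bettor.}
For each \emph{scale} $h\in\{4,8,\dots,2^k\}$, keep weights $v_h(a)$, initially $1$, and form the stake
\[
p^h_t(a)=\frac{v_h(a)\,\ind{v_h(a)>1}}{\sum_bv_h(b)}.
\]
The update in round $t$ has three steps.
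\begin{enumerate}[label=(\roman*),nosep]
\item Multiply each $v_h(a)$ that exceeds $1$ by $1+\tx_t(a)/h-|\tx_t(a)|/h^2$.
\item If $\sum_av_h(a)\ge Ke^\kappa$, record a \emph{win} at scale $h$ and reset all $v_h(a)$ to $1$.
\item If $\beta_t=1$, add $3/h$ to $v_h(A_t)$.
\end{enumerate}
All weights stay at least $1-2/h\ge1/2$. Put $\xi^h_t=\ip{p^h_t}{\tx_t}$ and $Q_t(h)=\sum_{t'\le t}(\xi^h_{t'}-|\xi^h_{t'}|/h)$. The scale bettor uses
\[
p'_t=\sum_he^{(Q_{t-1}(h)-\lambda_t)/h}\,p^h_t,\qquad
\Psi_t=\max_h\ h\kappa\cdot\#\{\text{wins at scale $h$ up to round $t$}\},
\]
where $\lambda_t$ is the unique number that makes the coefficients sum to one.

\section{Regret Analysis}

We show that a successful trial earns enough to pay for its whole episode, and that a trial is unlikely to continue once the comparator is far ahead of the baseline.

\paragraph{Preliminaries.}
Condition on the rewards, so that they are deterministic. Until Section~\ref{sec:sum}, fix a trial of rank $k\ge2$, condition on the history before it, and use its clock. Let $\sigma\le n$ be its last round, whether it ends by success, by failure, or at the horizon. For the analysis we let the trial run for all $n$ rounds, extending the rewards and $u$ arbitrarily past the horizon. Then $\sigma$ is a stopping time. We write $\E_{t-1}$ for expectation given the first $t-1$ rounds. We will use $B\ge4$, $16K\le n\le4^\ell$, and
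\begin{equation}\label{eq:log}
\log(1+y)\ge y-y^2\qquad(y\ge-1/2).
\end{equation}

\subsection{Decomposing the Regret of a Trial}

Let $g_t(a)=Y_t(a)-\ip{q_t}{Y_t}$ be the advantage of arm $a$ over the baseline. Then $\E_{t-1}x_t=g_t/(4K)$. The stakes and the awake set are determined before round $t$, so
\[
\E_{t-1}Y_t(\pi_t)-\ip{q_t}{Y_t}
=\frac14\sum_{a\text{ awake}}\Big(\frac1K+p_t(a)+p'_t(a)\Big)g_t(a)
=\E_{t-1}\ip{\mathbf 1+Kp_t+Kp'_t}{\tx_t},
\]
where $\mathbf 1$ is the all-ones vector. Let $\nu$ be the first $t\in[2,n]$ with $u_t\ne u_{t-1}$, or $\infty$ if there is none. Put $G_r=\sum_{t=\nu}^rx_t(u_t)$. By optional stopping, the expected regret of the trial equals
\begin{equation}\label{eq:decomp}
\underbrace{\E\sum_{t\le\sigma\wedge(\nu-1)}g_t(u_1)}_{\text{(a)}}
\ +\ \underbrace{4K\,\E\big[G_\sigma\ind{\sigma\ge\nu}\big]}_{\text{(b)}}
\ -\ \underbrace{\E\sum_{t\le\sigma}\ip{\mathbf 1+Kp_t+Kp'_t}{\tx_t}}_{\text{(c)}}.
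\end{equation}

For (a), the standard inequality for exponential weights with nonnegative losses states that, for all $r$ and $a$,
\[
\sum_{t\le r}\big(\ip{q_t}{\hat c_t}-\hat c_t(a)\big)\le\frac{\log K}\gamma+\frac\gamma2\sum_{t\le r}\sum_bq_t(b)\hat c_t(b)^2.
\]
The summands on the left have conditional mean $g_t(a)$, and $\E_{t-1}\sum_bq_t(b)\hat c_t(b)^2\le4K$. Optional stopping gives
\begin{equation}\label{eq:a}
\text{(a)}\le\kappa/\gamma+2\gamma Kn=3KB.
\end{equation}

\subsection{Relating Credit to Reward}

Let $\cE$ be the event that, for every block $J$ and arm $a$, each of
\[
\sum_{t\in J}\ind{A_t=a},\qquad\sum_{t\in J}\ind{A_t=u_t},\qquad\sum_{t\in J}\bar p^J_t(A_t)
\]
is at most $9|J|/K$. Each summand lies in $[0,1]$ and has conditional mean at most $1/K$. Each sum $X$ therefore has $\E e^X\le e^{2|J|/K}$, and exceeds $9|J|/K$ with probability at most $e^{-7\ell}\le n^{-5}$. There are at most $n^2$ sums, so $\P(\cE^c)\le n^{-3}$.

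The next two lemmas hold pathwise and are proved in Appendix~\ref{app:bettors}.

\begin{lemma}[Tree Bettor]\label{lem:tree}
Let $J$ be a block and $r\le n$.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $\Phi_r(J)\ge0$. If $J$ has children $J'$ and $J''$, then $\Phi_r(J)\ge\Phi_r(J')+\Phi_r(J'')$.
\item On $\cE$, $\Phi_r(J)\ge\sum_{t\in I}\tx_t(a)-23w(J)$ for every arm $a$ and interval $I\subseteq J\cap[1,r]$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Scale Bettor]\label{lem:scale}
Let $N_r=\sum_{t\le r}\beta_t$. For every $r\le n$,
\[
\sum_{t\le r}\ip{p'_t}{\tx_t}\ge\Psi_r-2B-3-6N_r/K.
\]
\end{lemma}

\begin{proposition}[Success Implies Profit]\label{prop:profit}
Term \textup{(c)} of \eqref{eq:decomp} is at least $32KB\,\P(\text{success})-12KB$.
\end{proposition}

\begin{proof}
Let $N'$ count the pairs $(J,t)$ with $t\le\sigma$, $J\ni t$ funded, and $\beta^J_t=1$. At most $N_\sigma+N'$ seeds are planted by round $\sigma$. Since every $Z(a)>-1$,
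\[
\sum_{t\le\sigma}\ip{\mathbf 1}{\tx_t}\ge-K-2N_\sigma-2N'.
\]
We have $\E N_\sigma\le2^{-k}n=KB$. Whether $t\le\sigma$ and $J\ni t$ is funded is known before round $t$. Hence, summing over the funded blocks that start by round $\sigma$,
\[
\E N'\le\E\sum_J\frac{|J|}{8w(J)}=\frac K{8\ell}\,\E\sum_Jw(J).
\]
Each $w(J)$ here is at most $\Phi_\sigma(J')$, where $J'$ is the left sibling of $J$. By Lemma~\ref{lem:tree}(i), the credits on one level sum to at most $\Phi_\sigma$. There are at most $2\ell$ levels, so $\E N'\le K\E\Phi_\sigma/4$.

Finally, $\sum_{t\le\sigma}\ip{p_t}{\tx_t}\ge\Phi_\sigma-1$ by definition. Together with Lemma~\ref{lem:scale}, this gives
\[
\text{(c)}\ge\tfrac K2\E\Phi_\sigma+K\E\Psi_\sigma-10KB-5K\ge\tfrac K2\E[\Phi_\sigma+\Psi_\sigma]-12KB.
\]
The credits are nonnegative, and on success they sum to at least $64B$.
\end{proof}

\subsection{Relating the Comparator's Advantage to Success}

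Suppose $\nu\le n$. For $r\in[\nu,n]$, let $d_1,\dots,d_s$ be the lengths of the segments of $u$ restricted to $[\nu,r]$. Thus $s$ counts the switches in $[2,r]$. Define two costs, one for each bound in Theorem~\ref{thm:main}:
\[
c_1(r)=\sqrt{\ell/K}\Big(\sqrt n+\sum_{i=1}^s\sqrt{d_i}\Big),\qquad c_2(r)=B\sqrt s.
\]
Put $\theta_1=w([n])$ and $\theta_2=B$. Each $c_m$ is nondecreasing, and $c_m(r)\ge\theta_m\ge B$.

Let $\cG$ be generated by $(b_t,A_t,M_t)_{t\le n}$ and by the coins of the rounds before $\nu$. The whole sequence $(x_t)$ and the event $\{\sigma\ge\nu\}$ are $\cG$-measurable. Neither the baseline nor the rewards depend on the coins, so \emph{the coins of rounds $t\ge\nu$ are independent of $\cG$}. This step relies on obliviousness.

\begin{proposition}[Advantage Implies Success]\label{prop:detect}
For $m\in\{1,2\}$ and $r\in[\nu,n]$,
\[
\P\big(\{\sigma>r\}\cap\cE\mid\cG\big)\le\exp\Big(-\frac{G_r-C_1c_m(r)}{16\,\theta_m}\Big).
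\]
\end{proposition}

Both cases start by identifying rounds at which a seed would survive.

\begin{lemma}[Ladder Times]\label{lem:ladder}
Let $I$ be an interval and $a$ an arm, and let $z_t\le x_t(a)$, $t\in I$, be numbers with sum $G$. There are rounds $t_1>t_2>\dots>t_{\lfloor G\rfloor}$ in $I$ (none if $G<1$), determined by $(z_t)$, such that for each $j$:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $\sum_{t\in I,\,t\ge t_j}z_t\in[j,j+1)$, and $\sum_{t=t_j}^{t'}z_t>0$ for all $t'\in I$ with $t'\ge t_j$;
\item $A_{t_j}=a$, and if a seed is planted in round $t_j$, then $a$ is awake in all later rounds of $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t_j$ be the last round from which the sum of $z_t$ to the end of $I$ is at least $j$. All later tail sums, including the empty one, are below $j$, and $z_t\le1$. This gives (i) and the strict ordering. Since $x_{t_j}(a)\ge z_{t_j}>0$, we have $A_{t_j}=a$. A seed in that round leaves $Z(a)>1\ge z_{t_j}$. By induction, $Z(a)\ge\sum_{t=t_j}^{t'}z_t>0$ after each round $t'\ge t_j$ of $I$.
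\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:detect} for $m=1$]
\emph{Step 1: the comparator's tree.} The segments of $u$ in $[\nu,r]$ have $s+1$ boundaries, which we place at half-integers. Call a block \emph{cut} if it has rounds on both sides of a boundary. Let $\cT$ consist of the root and all children of cut blocks. This is a subtree whose leaves partition $[n]$. Each leaf lies inside one of the segments, or outside $[\nu,r]$, or is a cut block without children.

The cut blocks of length $b$ are disjoint and lie within distance $b$ of the boundaries. That neighborhood has measure at most $2b+\sum_i\min(d_i,2b)$, so there are at most $2+\sum_i\min(d_i/b,2)$ such blocks. Multiply by $\sqrt{\ell b/K}$ and sum over the lengths $b=n,n/2,\dots$. The sums are geometric, and we get
\begin{equation}\label{eq:treecost}
w(\cT):=\sum_{J\in\cT}w(J)\le w([n])+\sqrt2\sum_{J\text{ cut}}w(J)\le C_0\,c_1(r).
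\end{equation}

\emph{Step 2: lists of useful rounds.} For each $J\in\cT$ we construct a list of distinct rounds $t_1(J),\dots,t_{\Lambda(J)}(J)$ in $J\cap[\nu,r]$. It depends only on $(x_t)$ and on the coins of blocks strictly inside $J$, and it has the property
\begin{equation}\label{eq:list}
\text{on $\cE$, if a seed is planted in round $t_j(J)$, then }\Phi_r(J)\ge j.
\end{equation}
This will hold whichever other seeds are planted.

Write $\beta^{[n]}_t=\beta_t$. When $J$ is the root or a right child, let $\Lambda^*(J)$ be the largest $j$ with $\beta^J_{t_j(J)}=1$, or $0$ if there is none, and put $D(J)=\Lambda(J)-\Lambda^*(J)$. Let $G(J)=\sum_{t\in J\cap[\nu,r]}x_t(u_t)$.

Suppose $J$ is a leaf inside a segment with arm $a$. Apply Lemma~\ref{lem:ladder} on $J$ with $z_t=x_t(a)$. After a seed at the ladder time $t_i$, the sum of $\tx_t(a)$ over the later rounds of $J$ is at least $i-1$. Lemma~\ref{lem:tree}(ii) then gives $\Phi_r(J)\ge i-1-23w(J)$ on $\cE$. So we set $t_j(J)=t_{j+1+\lceil23w(J)\rceil}$ for all $j\ge1$ for which this ladder time exists. All other leaves get the empty list. Such a leaf has either $G(J)=0$ or $|J|<2K\ell$, and in the latter case $G(J)\le9|J|/K\le13w(J)$ on $\cE$. Thus, on $\cE$,
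\begin{equation}\label{eq:leaf}
\Lambda(J)\ge G(J)-25w(J)\qquad\text{for every leaf $J$ of $\cT$}.
\end{equation}

Now let $J$ have left child $J'$ and right child $J''$ in $\cT$. Put $\Lambda^*=\Lambda^*(J'')$ and $\omega=\lceil w(J'')\rceil$, and define
\[
t_j(J)=t_j(J'')\quad(1\le j\le\Lambda^*),\qquad
t_{\Lambda^*+j}(J)=t_{\omega+j}(J')\quad(1\le j\le\Lambda(J')-\omega).
\]
For the first group, \eqref{eq:list} follows from $\Phi_r(J)\ge\Phi_r(J'')$. For the second, a seed at $t_{\omega+j}(J')$ gives $\Phi_r(J')\ge\omega+j$. If $\Lambda^*>0$, then $J'$ ends before round $r$, so $J''$ is funded. Its coin then plants a seed at $t_{\Lambda^*}(J'')$, whence $\Phi_r(J'')\ge\Lambda^*$. This last inequality also holds if $\Lambda^*=0$. Lemma~\ref{lem:tree}(i) gives $\Phi_r(J)\ge\Lambda^*+j$, which proves \eqref{eq:list}. The length of the new list satisfies
\begin{equation}\label{eq:node}
\Lambda(J)\ge\Lambda(J')+\Lambda(J'')-2w(J)-D(J'').
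\end{equation}

The coins of the root need no funding, so $\Phi_r\ge\Lambda^*([n])$ on $\cE$. Adding \eqref{eq:leaf} and \eqref{eq:node} over the tree, we obtain on $\cE$
\begin{equation}\label{eq:root}
\Phi_r\ge G_r-25w(\cT)-\sum_JD(J),
\end{equation}
where the sum is over the root and the right children in $\cT$.

\emph{Step 3: the terms $D(J)$.} Given $\cG$, reveal the coins block by block, in order of increasing length. The list of $J$ is known before the coins $\beta^J$ are revealed. Each of these coins on the list equals $1$ independently, with probability at least $1/(8w(J))$. For the root this holds because $w([n])\ge B\ge2^k$. Conditionally on what was revealed earlier, $D(J)$ is therefore dominated by an exponential variable with mean $8w(J)$. For $\lambda=1/(16\theta_1)$ we have $8\lambda w(J)\le1/2$, so the conditional mean of $e^{\lambda D(J)}$ is at most $(1-8\lambda w(J))^{-1}\le e^{16\lambda w(J)}$. Hence
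\[
\E\big[e^{\lambda\sum_JD(J)}\mid\cG\big]\le e^{16\lambda w(\cT)}.
\]
If $\sigma>r$, then $\Phi_r<64B\le64w(\cT)$. On $\cE$, \eqref{eq:root} then forces $\sum_JD(J)>G_r-89w(\cT)$. By Markov's inequality, this has conditional probability at most $\exp(-\lambda(G_r-105w(\cT)))$. Now apply \eqref{eq:treecost}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:detect} for $m=2$]
We may assume $\sum_{t\le n}|x_t(u_t)|\le9n/K=9B2^k$, since this condition is $\cG$-measurable and holds on $\cE$. If $\sqrt s>2^k/4$, then $G_r\le36B\sqrt s$, and the claim is trivial for $C_1\ge36$. Otherwise there is a scale $h$ with
\begin{equation}\label{eq:h}
2^k/(2\sqrt s)<h\le2^k/\sqrt s.
\end{equation}

\emph{Step 1: windows.} Take a segment of $u$ in $[\nu,r]$, with arm $a$. Apply Lemma~\ref{lem:ladder} with $z_t=x_t(a)-3|x_t(a)|/h$. Put $H=4h\kappa$. For each $i\ge1$ such that $t_{iH}$ exists, call $[t_{iH},t_{(i-1)H+1})$ a \emph{window}. Call it \emph{hit} if $\beta_{t_j}=1$ for one of the $h$ indices $j\in(iH-h,iH]$. The windows are disjoint and $\cG$-measurable. Their number $\Omega$, over all segments, satisfies
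\begin{equation}\label{eq:windows}
\Omega\ge\frac{G_r-27B2^k/h}{4h\kappa}-s\ge\frac{G_r-58B\sqrt s}{4h\kappa},
\end{equation}
where the second inequality uses \eqref{eq:h}.

\emph{Step 2: a hit window contains a win at scale $h$.} Suppose the window is hit at $t_j$ and contains no such win. After round $t_j$,
\[
v_h(a)\ge1+1/h\ge e^{z_{t_j}/h},
\]
by \eqref{eq:log} and $z_{t_j}\le1-3/h$. Arm $a$ is awake for the rest of the window. In any later round $t$ of the window that starts with $v_h(a)>1$, step (i) of the update multiplies $v_h(a)$ by $1+y$, where $y=x_t(a)/h-|x_t(a)|/h^2$. As $|y|\le5|x_t(a)|/(4h)$, \eqref{eq:log} gives $1+y\ge e^{z_t/h}$. The partial sums of $z_t$ from $t_j$ are positive. By induction, $v_h(a)\ge\exp(\sum_{t=t_j}^{t'}z_t/h)>1$ after step (i) of each round $t'>t_j$ of the window.

By Lemma~\ref{lem:ladder}(i), the sum of $z_t$ from $t_j$ to the end of the window exceeds $j-(i-1)H-2\ge H-h-1\ge2h\kappa$. In the last round of the window we thus have $v_h(a)\ge e^{2\kappa}\ge Ke^\kappa$. This triggers a win, a contradiction.

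\emph{Step 3: counting hits.} Given $\cG$, the windows are hit independently, each with probability $1-(1-2^{-k})^h\ge h2^{-k}/2$. So the number $X$ of hit windows satisfies $\E[e^{-X}\mid\cG]\le\exp(-\Omega h2^{-k}/4)$. If $\sigma>r$, then $h\kappa X\le\Psi_r<64B$, and $X<128\sqrt s$ by \eqref{eq:h}. Markov's inequality and \eqref{eq:windows} give
\[
\P(\sigma>r\mid\cG)\le\exp\Big(128\sqrt s-\frac{G_r-58B\sqrt s}{16B}\Big),
\]
which has the required form.
\end{proof}

\subsection{Bounding the Regret Within Each Trial}

\begin{proposition}\label{prop:trial}
For $m\in\{1,2\}$, the expected regret of the trial against $u$ is at most
\[
\E\Big[16KB-32KB\,\ind{\text{success}}+C_2K\,c_m(\sigma)\,\ind{\sigma\ge\nu}\Big].
\]
\end{proposition}

\begin{proof}
It remains to bound term (b), which vanishes if $\nu=\infty$. Otherwise put $\Delta_r=G_r-C_1c_m(r)$ for $r\in[\nu,n]$. This sequence is $\cG$-measurable, starts below $1$, and increases by at most $1$ per round. For $z>0$, let $r(z)$ be the first $r$ with $\Delta_r\ge z$, or $\infty$ if there is none. If $\sigma\ge\nu$ and $\Delta_\sigma\ge z+1$, then $\sigma>r(z)$. Both $r(z)$ and $\{\sigma\ge\nu\}$ are $\cG$-measurable, so Proposition~\ref{prop:detect} yields
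\[
\P\big(\{\sigma\ge\nu,\ \Delta_\sigma\ge z+1\}\cap\cE\mid\cG\big)\le\ind{\sigma\ge\nu}\,e^{-z/(16\theta_m)}.
\]
Integrate over $z$, and use $\Delta_\sigma\le n$ on $\cE^c$:
\[
\E\big[\Delta_\sigma\ind{\sigma\ge\nu}\big]\le(1+16\theta_m)\,\P(\sigma\ge\nu)+n^{-2}.
\]
Since $1\le\theta_m\le c_m(\sigma)$, we get $\text{(b)}\le4(C_1+17)K\,\E[c_m(\sigma)\ind{\sigma\ge\nu}]+1$. Insert this, \eqref{eq:a} and Proposition~\ref{prop:profit} into \eqref{eq:decomp}.
\end{proof}

\subsection{Summing the Regret over Episodes}\label{sec:sum}

If $T<K$, then $R(u)\le T\le\sqrt{KT}$ and Theorem~\ref{thm:main} holds. So let $T\ge K$. Then $\kappa\le\min\{\log_2(2T),3\log K\}$. Also $\sqrt T\le\sum_i\sqrt{|I_i|}$, so $\sqrt{K\kappa T}$ is at most a constant times either bound in the theorem. This settles the case $T<4K\kappa$, where $R(u)\le T\le2\sqrt{K\kappa T}$. Assume now that $T\ge4K\kappa$.

A trial of rank $k\ge2$ directly follows a failed trial of exactly $n/4$ rounds. Consequently
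\begin{equation}\label{eq:lengths}
\sum_{\text{trials of rank}\ \ge2}n\le4T,
\end{equation}
and every trial has $n\le4T$ and $\ell\le\log_2n\le\log_2(4T)$.

A trial of rank $1$ has regret at most $4K\kappa\le16KB$. Add this bound and Proposition~\ref{prop:trial} over the at most $T$ trials, using the tower property. Within an episode, $B$ doubles from one trial to the next. The terms $16KB$ of an episode therefore sum to at most $32KB$ evaluated at its last trial. \emph{If the episode ends in success, the negative term cancels this sum.} At most one episode does not, and it contributes at most $32\sqrt{4K\kappa T}$. For $m\in\{1,2\}$ we conclude that
\begin{equation}\label{eq:total}
R(u)\le64\sqrt{K\kappa T}+C_2\,\E\sum\nolimits^*Kc_m(\sigma),
\end{equation}
where $\sum^*$ runs over the trials of rank at least $2$ during which $u$ is not constant.

For $m=2$, we have $Kc_2(\sigma)=\sqrt{K\kappa ns}$, where $s$ counts the switches inside the trial. These counts sum to at most $S$. By \eqref{eq:lengths} and the Cauchy--Schwarz inequality, $\sum^*Kc_2(\sigma)\le2\sqrt{K\kappa ST}$.

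For $m=1$, we have $Kc_1(\sigma)\le\sqrt{K\log_2(4T)}\,(\sqrt n+\sum_j\sqrt{d_j})$. Each $d_j$ is the length of an initial piece of a segment that begins in that trial. Over all trials, the terms $\sqrt{d_j}$ thus sum to at most $\sum_i\sqrt{|I_i|}$. For the terms $\sqrt n$, let $E$ be the interval of rounds covered by a trial in $\sum^*$ and its predecessor. Then
\[
\sqrt n\le2\sqrt{|E|}\le2\sum_{i:\,I_i\cap E\ne\emptyset}\sqrt{|I_i|}.
\]
Since $u$ is not constant on $E$, every segment that meets $E$ has an endpoint in $E$. A round belongs to at most two such intervals, so a segment meets at most four. Altogether,
\[
\sum\nolimits^*Kc_1(\sigma)\le9\sqrt{\log_2(4T)}\,\sum_i\sqrt{K|I_i|}.
\]
Substituting the two estimates into \eqref{eq:total} proves Theorem~\ref{thm:main}.\qed

\section{Conclusion}

Against an oblivious adversary, one bandit algorithm can compete with every arm sequence at a cost of $\sqrt{K|I|\log T}$ per segment $I$. The same algorithm attains the minimax switching rate within a factor $\sqrt{\log K}$, and hence within a constant for any fixed number of arms. We do not know whether either of these logarithmic factors is necessary. Our guarantees are in expectation, and we leave high-probability versions open.

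\appendix

\section{Details for the Proof of Theorem~\ref{thm:main}}\label{app:bettors}

\subsection{Proof of Lemma~\ref{lem:tree}}

Let $U_r=1+\sum_fW_f$ be the total weight of block $J$ after round $r$. All sums over $t$ below run over $J\cap[1,r]$. The vector $\tx_t$ has at most one nonzero entry, so $|\ip{f_t-\bar p^J_t}{\tx_t}|\le1$ and the weights stay positive. By the definition of $p^J_t$, a round $t\in J$ multiplies the total weight by $1+\eta_J\ip{p^J_t-\bar p^J_t}{\tx_t}$. There are at most $Kn^2\le n^3$ experts and $1/\eta_J\le n$, so $\eta_J^{-1}\log U_0\le1/n$. Using $\log(1+y)\le y$, we get
\[
\sum_t\ip{p^J_t-\bar p^J_t}{\tx_t}\ge\frac{\log U_r}{\eta_J}-\frac1n,
\]
that is,
\begin{equation}\label{eq:prod}
\Phi_r(J)\ge\Big[\frac{\chi(J)-1}n+\sum_t\ip{\bar p^J_t}{\tx_t}\Big]+\frac{\log U_r}{\eta_J}.
\end{equation}
The bracket is the sum of the credits of the children of $J$, and is zero if there are none. Since $U_r\ge1$, part (i) follows by induction from the smallest blocks.

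For (ii), take $f=(a,I)$. From $U_r\ge W_f$ and \eqref{eq:log},
\[
\frac{\log U_r}{\eta_J}\ge\sum_t\ip{f_t-\bar p^J_t}{\tx_t}-\frac{5\log n}{\eta_J}-\eta_J\sum_t\ip{f_t-\bar p^J_t}{\tx_t}^2.
\]
As $5\log n\le7\ell$, the first subtracted term is at most $14w(J)$. Each square is at most $\ind{A_t=a}+\bar p^J_t(A_t)$, so on $\cE$ the second is at most $18\eta_J|J|/K=9w(J)$. Substituting into \eqref{eq:prod} proves (ii).\qed

\subsection{Proof of Lemma~\ref{lem:scale}}

Fix a scale $h$ and consider the potential $h\log(\sum_av_h(a)/K)$. It starts at $0$ and is always at least $h\log(1-2/h)\ge-3$. Since $\tx_t$ has at most one nonzero entry, step (i) changes it by
\[
h\log\big(1+\xi^h_t/h-|\xi^h_t|/h^2\big)\le\xi^h_t-|\xi^h_t|/h.
\]
A win lowers it by at least $h\kappa$. Step (iii) raises it by at most $6\beta_t/K$, because $\sum_av_h(a)\ge K/2$. Summing these changes and maximizing over $h$ gives
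\begin{equation}\label{eq:Q}
\max_hQ_r(h)\ge\Psi_r-3-6N_r/K.
\end{equation}

Next, define
\[
F_t=\min_{\lambda\in\mathbb R}\Big\{\lambda+\sum_hh\,e^{(Q_t(h)-\lambda)/h}\Big\}.
\]
The first-order condition shows that $\lambda_t$ attains the minimum in $F_{t-1}$. By \eqref{eq:log} and $|\xi^h_t|\le1$, we have $\exp(\xi^h_t/h-|\xi^h_t|/h^2)\le1+\xi^h_t/h$. Evaluating the objective of $F_t$ at $\lambda_t$ therefore gives
\[
F_t\le F_{t-1}+\sum_he^{(Q_{t-1}(h)-\lambda_t)/h}\,\xi^h_t=F_{t-1}+\ip{p'_t}{\tx_t}.
\]
Taking $\lambda=0$ shows that $F_0\le\sum_hh\le2^{k+1}\le2B$. The inequality $he^{y/h}\ge y$ shows that $F_r\ge\max_hQ_r(h)$. Hence $\sum_{t\le r}\ip{p'_t}{\tx_t}\ge\max_hQ_r(h)-2B$, and \eqref{eq:Q} completes the proof.\qed

\section{Proofs of Corollaries~\ref{cor:shift} and~\ref{cor:tv}}\label{app:cor}

\paragraph{Corollary~\ref{cor:shift}.}
By Definition~\ref{def:shift}, each phase $P_i$ has an arm $a_i$ for which the inequality in that definition fails on every subinterval of $P_i$ with at least two rounds. Hence $\sum_{t\in P_i}\delta_t(a_i)\le\sqrt{K|P_i|}$, which is also true when $|P_i|=1$. Let $u$ equal $a_i$ on $P_i$. It has at most $\tilde L$ switches. Its segments are unions of phases, so $\sum_i\sqrt{|I_i|}\le\sum_i\sqrt{|P_i|}\le\sqrt{(\tilde L+1)T}$. Now apply \eqref{eq:reduction} and Theorem~\ref{thm:main}.\qed

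\paragraph{Corollary~\ref{cor:tv}.}
For an integer $N\in[T]$, divide $[T]$ into $N$ intervals of length at most $2T/N$. On each interval, let $u$ play an arm that is best in its first round. The gap of this arm never exceeds twice the variation within the interval, so $\sum_t\delta_t(u_t)\le4VT/N$. By \eqref{eq:reduction} and Theorem~\ref{thm:main},
\[
\Rdyn\le C\sqrt{NKT\log K}+4VT/N.
\]
Choose $N=\max\{1,\lceil(V^2T/(K\log K))^{1/3}\rceil\}$. This is at most $T$, because $V\le T$ and $K\log K>1$.\qed

\end{document}
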